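# THE VANISHING-FAILURE LIMIT OF A FINITE PROBABILISTIC SYSTEM NEED NOT BE COMPUTABLE FROM BELOW

Claude

*Autonomous unpublished manuscript*

## Abstract

Platzman observed that any finite probabilistic system (FPS, or finite partially-observed Markov decision process) becomes a well-posed average-reward problem if, with probability ε at each step, its state and output are replaced by uniformly random ones. We ask whether the limit $g_0$ of the optimal performance, as ε → 0, is itself the long-run value of some finite system with computable data.

It need not be. We construct an FPS with rational data and two outputs for which $g_0$ is not the supremum of any computable sequence of rationals. We also classify the problem of approximating $g_0$ for rational systems. A set of integers reduces to it if and only if the set has a computable approximation with a computably bounded number of changes. For ordinary long-run values, the corresponding class is the strictly smaller class of computably enumerable sets.

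## I. INTRODUCTION

An undiscounted control problem with partial observation may depend on information gathered arbitrarily long ago. Platzman [12] removed this difficulty by letting the model fail with a small probability ε. The optimal performance $g(\varepsilon)$ is then independent of the initial information, and it can be computed to any accuracy. Since ε is an artifact, one would like to let it vanish. For fully observed processes, such limits are described by a finite "limit control problem" [1, 2]. This paper shows that Platzman's limit has no such description with computable data.

Consider a machine that may develop a hidden fault. Running a faulty machine may destroy it, and frequent repairs will destroy a sound one. The operator has a test, which always sounds an alarm on a faulty machine and does so half the time on a sound one. The test may itself destroy a faulty machine, but careful preparation lowers this risk.

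As faults become rarer, more consecutive alarms are needed to justify a repair. If the risk of a test is bounded below, a machine that fails while running will not survive its diagnosis. If ever longer preparations make the risks summable, and are not too long, it will. The limiting performance therefore depends on the existence of an *infinite sequence* of good preparations. An ordinary long-run value cannot depend on anything of this kind, because every strict lower bound on it is witnessed by one finite controller [4].

The paper is organized as follows.

- **Problem Formulation:** the model, the question, and earlier work.
- **Oscillations of the Gain:** a bound, in terms of the number of states, on how often $g(\varepsilon)$ can move by a given amount.
- **Maintenance Plants:** the example above, reduced to a problem with a single failure.
- **Verifiers:** tests whose risks are governed by a computation.
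- **The Main Theorems:** a rational system whose limit is not computable from below (6.1), and the exact difficulty of approximating the limit (6.3).

## II. PROBLEM FORMULATION

### a) The plant model

**(2.1) Definition.** An *FPS* has finite sets $U$ of inputs, $Y$ of outputs and $S=\{1,\dots,N\}$ of states, and nonnegative matrices $P(y|u)$ with $\sum_y P(y|u)$ stochastic. At step $k$, state $s(k)=i$ and input $u(k)=u$ earn a reward $q_i(u)\in[0,1]$. They produce output $y$ and next state $j$ with probability $P_{ij}(y|u)$. The FPS is *rational* if all these numbers are.

A strategy selects each input from past inputs and outputs. The initial state has a distribution π in the simplex Π. The modification in [12, Section III e] is

$$P^\varepsilon(y|u)=(1-\varepsilon)P(y|u)+\varepsilon F, \tag{2.2}$$

where every entry of $F$ is $1/(N|Y|)$. Thus each step is independently a *failure* with probability ε. Failures are not announced.

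### b) The performance indices

Let $G_K^\varepsilon(\pi)$ be the optimal expected average reward over $K$ steps. For ε > 0 put

$$g(\varepsilon)=\lim_{K\to\infty}G^\varepsilon_K(\pi),\qquad g_0=\lim_{\varepsilon\downarrow0}g(\varepsilon).$$

The estimates of Section III show that both limits exist and do not depend on π. The *long-run value* of the unmodified system is $\lim_K G^0_K(\pi)$, which exists by [13].

### c) Statement of the problem

A real number is *computable from below* if it is the supremum of a computable sequence of rationals. *Computable from above* is defined symmetrically.

A set $X$ of integers is *ω-c.e.* if there is an algorithm that, given $x$, first announces a bound and then prints an infinite sequence of guesses about whether $x\in X$. The guesses must be eventually correct, and must change no more often than the bound [6]. This class contains the computably enumerable (c.e.) sets and their complements.

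**(2.3) Definition.** $X$ *reduces to* $g_0$ if there are rationals $0\le a<b\le1$ and an algorithm that turns $x$ into a rational FPS with $g_0\ge b$ when $x\in X$, and $g_0\le a$ otherwise.

We ask whether $g_0$ is always computable from below when the FPS is rational, and which sets reduce to it.

### d) Bibliographic notes

The closest earlier result is due to Chatterjee, Saona and Ziliotto [4]: the long-run value of every FPS is the supremum of the performances of deterministic finite-memory strategies. Each such strategy induces a finite Markov chain, whose zero pattern is determined by that of the FPS. Hence the long-run value is computable from below whenever the data, including π, are computable reals. For rational data a single algorithm produces the lower bounds. With the undecidability theorem of Madani, Hanks and Condon [9], this shows that exactly the c.e. sets reduce to long-run values.

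For fixed ε, well-posedness is in [12], and approximability is proved in greater generality in [3]. Novikov [11] treats a different limit, in which a system with deterministic signals is slowed down and the value is monotone in its speed.

Section V adapts two known devices. One is Turakainen's conversion of linear automata into probabilistic ones [16]. The other is amplification by a race between rare events, as in [5, 7, 8]. Section VI uses a series of the type introduced by Specker [15].

## III. OSCILLATIONS OF THE GAIN

### a) A discounted approximation

Fix $0<\lambda\le1$, and put

$$\kappa=\frac{\lambda}{1+\lambda},\qquad t=\frac{(1+\lambda)\varepsilon}{1+\lambda\varepsilon}.$$

Then $t$ increases with ε, and $t\le2\varepsilon$. Following [14], consider functions $v(x)=\sup_{\alpha\in\mathcal A}x\alpha$ of nonnegative row vectors, with $\mathcal A\subset[0,1]^N$. They are homogeneous and subadditive. Norms and inequalities will refer to their restrictions to Π. Define

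$$[f_tv](x)=\max_u\Big\{\kappa t\,xq(u)+\sum_y v\big(x[(1-t)P(y|u)+(1-\kappa)tF]\big)\Big\}. \tag{3.1}$$

This describes a step that is *interrupted* with probability $t$. An interruption ends the process with payoff $q_i(u)$ with probability κ, and is a failure otherwise.

The operator $f_t$ is monotone and preserves the class of functions just described. It is a contraction with factor $\beta=1-\kappa t$. Its fixed point $v_t$ is the optimal β-discounted reward of $P^\varepsilon$, multiplied by $1-\beta$.

**(3.2) Lemma.** $g(\varepsilon)$ exists, is independent of π, and satisfies $\|v_t-g(\varepsilon)\|\le N\lambda$. For rational data and rational ε, it can be computed to any accuracy.

*Proof.* Let $m$ and $M$ be the minimum and maximum of $v_t$. The uniform distribution is a mixture giving weight $1/N$ to a minimizer, so its value is at most $M-(M-m)/N$. Subadditivity in (3.1) gives

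$$M\le\kappa t+(1-t)M+(1-\kappa)t\,[M-(M-m)/N].$$

Hence $M-m\le N\lambda$.

The undiscounted dynamic programming operator of $P^\varepsilon$ takes $h=\beta v_t/(1-\beta)$ to $h+v_t$. Iterating, we find that all limit points of $G_K^\varepsilon(\pi)$ lie in $[m,M]$. Since λ is arbitrary, the first assertion follows. Finally, $v_t$ is computed by truncating the horizon. ∎

### b) The oscillation bound

**(3.3) Lemma.** Let $\delta\le1$ and $0<r\le t\le s\le\delta/2$. If $\|v_r-v_s\|\le\delta^2$, then
$$v_t\le\min(v_r,v_s)+24\delta/\kappa.$$

*Proof.* Put $K=\lfloor\delta/t\rfloor$ and write $t=\theta s+(1-\theta)r$. Choose a random cyclic interval in $\{0,\dots,K-1\}$. Its starting point is uniform, and its length is $\lfloor\theta K\rfloor$ or $\lceil\theta K\rceil$, with mean $\theta K$. Let $t_k=s$ on the interval and $t_k=r$ elsewhere. Then $Et_k=t$ and $\sum t_k\le2\delta$.

Compare interruptions at the constant rate $t$ with interruptions at the random rates $t_k$. Under either law, the set of interrupted steps is empty with probability at least $1-Kt$. It equals any given singleton with probability at least $t(1-2\delta)$. The two laws are therefore within $2\delta^2$ in total variation.

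Payoffs lie in $[0,1]$, and revealing the interval can only help the controller. For $v=v_r$ or $v=v_s$, this gives

$$f_t^Kv\le E\,[f_{t_0}\cdots f_{t_{K-1}}v]+2\delta^2.$$

One of $f_r,f_s$ fixes $v$. Any power of the other moves $v$ by at most $2\delta^2$, and at most two such powers occur in the composition. Thus $f_t^Kv\le v+6\delta^2$.

Let $d=\max(v_t-v)$. Then $d\le6\delta^2+(1-\kappa t)^Kd$. Since $Kt\ge\delta/2$, we have $1-(1-\kappa t)^K\ge\kappa\delta/4$, and the bound follows. ∎

**(3.4) Theorem.** Given $0<\eta<1$, put $\lambda=\eta/(4N)$ and $\delta=\kappa\eta/48$. There are at most
$$B=2^{\,1+\lceil\delta^{-2}\rceil^N}$$
non-overlapping intervals in $(0,\delta/4]$ at whose endpoints $g$ differs by more than η. In particular, $g_0$ exists.

*Proof.* Cut $[0,1]^N$ into $\lceil\delta^{-2}\rceil^N$ equal cells. Two functions whose sets $\mathcal A$ meet the same cells are within $\delta^2$ of each other.

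Each interval has a low and a high endpoint, according to the value of $g$. By (3.2), the function $v_t$ at the high endpoint exceeds that at the low endpoint by more than $\eta/2=24\delta/\kappa$. Classify an interval by the side on which its low endpoint lies, and by the cells belonging to that endpoint. If two intervals had the same class, one of their high endpoints would lie between their low endpoints. This contradicts (3.3). ∎

## IV. MAINTENANCE PLANTS

### a) The model

**(4.1) Definition.** A *maintenance plant* is an FPS with outputs 0 and 1, whose inputs include *work*, *test* and *repair*. It has one *dead* state, two *good* states $G_0,G_1$, and a set of *faulty* states, some of which are *repairable*. It obeys the following rules.

(i) *Test* in a faulty state emits 1. Every other output is an independent fair coin.

(ii) *Repair* sends $G_1$ and the repairable states to $G_0$. It sends all other states to the dead state.

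(iii) Any other input fixes $G_1$ and the dead state. It moves $G_0$ to $G_1$ with probability 1/2 and otherwise fixes it. It leaves a faulty state faulty or dead.

(iv) Any input string that begins with one *test* and ends with another has positive probability of leaving the faulty set, from every faulty state.

(v) The reward is $\frac12\,1\{u=\textit{work}\}+\frac12\,1\{s\text{ is good}\}$.

A failure also emits a fair coin, so we may assign one coin to each step in advance. We shall use the following *open-loop property*. Given the coins and the failure times, the outputs are determined for as long as the state stays faulty. During that time the state moves as a Markov chain driven by a fixed input string.

### b) Reduction to a single failure

Let $\Pr^k$ describe the plant started in the dead state, with exactly one failure, at step $k$. Taking suprema over strategies that do not repair before step $R$, define

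$$J_R^-=\sup\frac1R\sum_{k<R}\big[{\Pr}^k\{u(k)=\textit{work}\}+{\Pr}^k\{s(R)\text{ is good or repairable}\}\big],$$

$$J_R^+=\sup\frac1R\sum_{k<R}\big[{\Pr}^k\{u(k)=\textit{work}\}+{\Pr}^k\{s(l)\text{ is good for some }l\ge R\}\big].$$

**(4.2) Theorem.** Every maintenance plant satisfies
$$\liminf_{R\to\infty}J_R^-\le2g_0\le\inf_RJ_R^+.$$

*Proof of the lower bound.* Put $R=\lceil\varepsilon^{-1/2}\rceil$. Repeat a period consisting of an optimal strategy for $J_R^-$ followed by one repair. Let $\bar y$ be the average of the second terms in $J_R^-$, and let $x_n$ be the probability that period $n$ starts in a good state.

A period after the first can start in a faulty state only if the preceding step was a failure. Also $\sum_k\Pr^k\{s(R)=G_0\}\le2$. Counting periods with no failure or one failure gives

$$x_{n+1}\ge(1-\varepsilon)^{R+1}\big[(1-2^{-R})x_n+\varepsilon(R\bar y-2)\big].$$

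Hence $\liminf x_n\ge\bar y-o(1)$ as ε → 0. With probability $1-o(1)$, a period starts in a nonfaulty state and contains no failure. Its outputs are then the coins, and a good state stays good until the repair. Therefore $2g(\varepsilon)\ge J_R^--o(1)$.

*Proof of the upper bound.* Fix $R$ and a strategy, and cut a horizon $K$ into blocks of $R$ steps. Call a random set of times *negligible* if its expected size, divided by $K$, tends to zero as $K\to\infty$ and then ε → 0, uniformly in the strategy.

*Step 1.* Call a step *exceptional* if it applies *test* to a faulty state. Fix $n$. At most $1+K/n$ tests have no test among the preceding $n$ steps. There are finitely many input strings of length at most $n+1$, so the probability in (iv) has a positive lower bound for them. By the open-loop property, the expected number of other exceptional steps between consecutive failures is bounded in terms of $n$ and the plant. Since $n$ is arbitrary, exceptional steps are negligible.

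The times whose last failure was at an exceptional step are also negligible. Indeed, each such step fails with probability ε, and then accounts for at most $1/\varepsilon$ times on average.

*Step 2.* Call a time $l$ *hasty* if all of the following hold:

- $s(l)$ is good;
- the last failure $k<l$ was at a non-exceptional step and produced a faulty state;
- the first repair ν after $k$ satisfies $\nu\le k+R$.

Fix $k$ and an input-output history $z$ up to $l$ compatible with this event. All tests strictly between $k$ and ν have output 1 in $z$.

Compare a last failure at $k$ with no failure at steps $k,\dots,l-1$, with $k$ non-exceptional in both cases. The outputs at step $k$ and after step ν are fair in both cases. In the second case, each of the at most $R$ intervening outputs has conditional probability at least 1/2. So, for $\varepsilon\le1/2$,

$$\Pr\{z,\ k\text{ non-exceptional, last failure at }k\}\le2^{R+1}\varepsilon\Pr\{z\}.$$

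Given this event, $s(l)$ is good with probability at most $\sigma_\nu=\prod(1-2^{-h})$. The product is over the repairs in $z$ after ν, and $h$ counts the steps strictly between a repair and its predecessor.

Among the last $T/\varepsilon$ steps, at most $1+T/(\varepsilon n)$ repairs have $h\ge n$ or have no predecessor. The numbers $\sigma_\nu$ of the other repairs sum to at most $\sum_{j\ge0}(1-2^{-n})^j=2^n$. Each ν serves at most $R$ values of $k$. Consequently

$$\Pr\{l\text{ is hasty}\}\le(1-\varepsilon)^{\lfloor T/\varepsilon\rfloor}+2^{R+1}R\,\varepsilon\Big(1+\frac{T}{\varepsilon n}+2^n\Big).$$

Let ε → 0, then $n\to\infty$, then $T\to\infty$. Hasty times are negligible.

*Step 3.* Times before the first failure are negligible. So are times in the same block as their last failure. Charge every remaining good time to its last failure $k$.

Since $\sum_{l>k}\varepsilon(1-\varepsilon)^{l-k-1}=1$, the expected charge to $k$ is at most the probability, given a failure at $k$ and none later, that one of the following occurs:

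- the failure produces a good state;
- no repair follows $k$ within its block, and the state is good at some time from the end of the block onward.

Condition on the history before the block. Form a new strategy by simulating the given one, sending *work* in place of each *repair* within the block. Run it from the dead state with the same coins.

Unless a failure or an exceptional step precedes $k$ within the block, the two runs have the same outputs before $k$. Work at $k$ then implies work at $k$ in the new run. If the failures at $k$ and the later transitions are coupled, either event above implies the second event in $J_R^+$.

Thus the expected work and charges of a block total at most
$$RJ_R^++2R\Pr\{\text{the block contains a failure or an exceptional step}\}.$$
Summing over blocks and using Step 1 gives $2g_0\le J_R^+$. ∎

**(4.3) Corollary.** Suppose the plant is rational and every faulty state is repairable. Then $J_R^-$ and $J_R^+$ have a common value $J_R$, a rational computable from $R$, and
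$$2g_0=\inf_RJ_R=\liminf_RJ_R.$$

*Proof.* In both definitions the second event may be replaced by "$s(R)$ is not dead". There are finitely many $R$-step strategies. ∎

### c) A busy controller cannot pause for long

Fix an $R$-step strategy without repairs. Its *$k$-branch* is the input string produced when the outputs are the coins, except that every test after step $k$ returns 1. Under $\Pr^k$, the inputs follow this branch while the state is faulty.

Call *work* and *test* the *operations*. If $u(k)=\textit{work}$, number the operations of the branch $0,1,2,\dots$, starting at step $k$. The *$j$-th gap* is the number of steps strictly between operations $j-1$ and $j$. It is truncated at the horizon, and is zero if operation $j-1$ does not occur.

A work step $k$ is *$n$-regular* if its $j$-th gap is less than $4^{\max(j,n)}$ for every $j\ge1$. For $j\ge n$, operation $j$ then occurs by step $k+j4^j$, provided that this is less than $R$.

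**(4.4) Lemma.** The expected fraction of steps $k<R$ that are work steps but are not $n$-regular is at most $2^{1-n}$.

*Proof.* Consider the run in which all outputs are the coins. It has at most $R/L$ gaps of length at least $L$. Each is the $j$-th gap for at most one $k$.

The $k$-branch does not use the coins at its tests after $k$. Given the branch, with probability at least $2^{-(j-1)}$ these coins show 1 at all its tests before operation $j$. The two runs then have the same $j$-th gap. So the expected fraction of steps that are work steps with $j$-th gap at least $L$ is at most $2^{j-1}/L$. Take $L=4^{\max(j,n)}$ and sum over $j$. ∎

## V. VERIFIERS

### a) Certificates and risks

We use deterministic counter machines [10], started with zero counters. Each instruction may test counters for zero, and changes at most one counter, by one. A configuration is written as its instruction label followed by the counters in unary, with a separate letter for each counter.

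A *code* is the concatenation of the first $j\ge1$ configurations of the run. Given a set of labels, a *certificate* is a code whose last label belongs to that set. Give each letter a rational weight in $[0,1]$, and let $\omega(w)$ be the product of the weights in a word $w$.

For a finite probabilistic automaton, $\operatorname{rej}(W)$ denotes the probability of not accepting the word $W$.

**(5.1) Lemma.** Let $C\ge2$ be any integer above a bound computable from the machine and the set of labels. For any weights, one can construct a rational probabilistic automaton, the *verifier*, with the following properties.

(a) If $0<a\le1/2$ and every certificate of length at most $|W|$ has weight at least $a$, then $\operatorname{rej}(W)\ge\frac15a\ln(1/a)$.

(b) If there are no certificates, then $\operatorname{rej}(W)\ge1/2$ for all $W$.

(c) Let $w$ be a certificate, $n=|w|+1$, and $s\ge1$ an integer. Some word $W$ of length less than $8^{sC^n}$ has $\operatorname{rej}(W)\le s\,\omega(w)+2^{1-s}$.

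*Proof.* A finite automaton can check the format of $w$, its first configuration, its last label, and the succession of labels given the zero tests. If a check fails, put $\varphi(w)=1$. Otherwise let $\varphi(w)$ be the sum, over counters and consecutive configurations, of
$$(\text{new value}-\text{old value}-\text{prescribed change})^2.$$
Then $\psi=1-2\varphi$ equals 1 on certificates and is at most $-1$ elsewhere.

As $w$ is read, the old and new counter values change affinely. Their monomials of degree at most two, together with the running sum, therefore change linearly. Keep one copy of these registers for each state of the finite automaton. This gives $\psi(w)=e^1M_{w_1}\cdots M_{w_{|w|}}c$, where $e^1$ is a unit row vector, and the matrices $M_\sigma$ and the column $c$ have integer entries.

Let $C$ exceed all their absolute row sums. Use a sink and states $(i,\zeta)$, $\zeta=\pm1$, starting from $(1,+1)$. On letter σ, move from $(i,\zeta)$ to $(j,\zeta\operatorname{sign}(M_\sigma)_{ij})$ with probability $|(M_\sigma)_{ij}|/C$. With the remaining probability, move to the sink. At the end, succeed with probability $(1+\zeta c_i/C)/2$, or 1/2 in the sink. This *first experiment* succeeds with probability
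$$\tfrac12\big(1+C^{-n}\psi(w)\big),\qquad n=|w|+1.$$

The *second experiment* is a fair coin. The *third* succeeds with probability $C^{-n}\omega(w)$, which requires one coin for each letter and one at the end.

The verifier uses two further symbols. One ends an *entry*, and the other ends a *round* of entries. Unfinished entries are ignored. The three experiments are run independently on each entry. For a given round, let

- $E_1$ be the event that all first experiments succeed;
- $E_2$ be the event that all second experiments succeed;
- $E_3$ be the event that some third experiment succeeds.

At the end of the round the verifier rejects permanently on $E_2\cup(E_1\cap E_3)$. Failing that, it accepts permanently on $E_1$. Otherwise it begins a new round.

Consider a round with $m$ entries, and let $x$ be the sum of $C^{-n}$ over those that are certificates. Then $\Pr E_2=2^{-m}$ and $\Pr E_1\le2^{-m}e^x$. Under the hypothesis of (a), $\Pr E_3\ge1-e^{-ax}$. So rejection in this round is at least $\max(e^{-x},1-e^{-ax})$ times as likely as acceptance.

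Put $h=a\ln(1/a)$. If $x\le\frac12\ln(1/a)$, this factor is at least $\sqrt a\ge h$. Otherwise it is at least $1-e^{-h/2}\ge h/4$. Summing over rounds, acceptance has probability at most $1/(1+h/4)$, which proves (a). In (b) we have $x=0$, and the factor is at least 1.

For (c), use $s2^m$ rounds, each with $m=sC^n$ copies of $w$. Then
$$\Pr E_2/\Pr E_1=(1+C^{-n})^{-m}\le2^{-s},\qquad \Pr E_3\le s\,\omega(w).$$
A round decides with probability at least $\Pr E_1\ge2^{-m}$. Given that it decides, it rejects with probability at most $2^{-s}+s\,\omega(w)$. The probability that no round decides is at most $e^{-s}$. The length is $s2^m(mn+1)<8^m$. ∎

### b) The diagnostic strategy

A *test verifier* is one in which every letter has weight $C^{-18}$. By (5.1a), it rejects every word with positive probability. Put

$$m_0=(50C)^4,\qquad A=1000\cdot8^{m_0},\qquad p=1/(100A).$$

Suppose the machine never halts. For $m\ge m_0$, let $w_m$ be the longest code with $C^{2n}\le m$, where $n=|w_m|+1$. Adding one configuration at most doubles $n$, so $C^{4n}>m$. For any test verifier having $w_m$ as a certificate, (5.1c) with $s=C^n$ gives a word $W_m$ with

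$$|W_m|<8^m,\qquad \operatorname{rej}(W_m)\le C^{-8n}+2^{1-m^{1/4}}\le2/m^2. \tag{5.2}$$

The plants of Section VI share the following features.

- Verifiers are stored in the faulty states, and their symbols are inputs.
- *Test* kills a faulty state (sends it to the dead state) unless its test verifier accepts.
- *Work* kills a faulty state with probability $p$.
- Both operations restart the test verifier, so (4.1 iv) holds.
- One faulty state is called *fresh*. It is duplicated, with identical transitions, until its copies make up at least 99% of all states.

The *diagnostic strategy* proceeds in cycles. A cycle begins with $A$ work steps and then passes through levels $m=m_0,m_0+1,\dots$. At level $m$ it enters $W_m$ followed by *test*, four times. The first test that returns 0 begins a new cycle. We allow up to $8^m$ further steps at level $m$.

With fair outputs, the expected number of non-work steps in a cycle is at most
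$$\sum_{j\ge0}16^{-j}\cdot5\cdot8^{m_0+j}=A/100.$$
The long-run frequency of work therefore exceeds .99.

A fresh state produced at a work step is killed by the remaining work with probability at most $Ap=.01$. It is killed by the tests with probability at most $\sum_{m\ge m_0}8/m^2<.01$. If all other ways of not being repairable at the horizon have total probability at most .01, then

$$\liminf_R J_R^-\ge.99\,(1+.99\cdot.97)>1.9,\qquad\text{so}\qquad g_0\ge.95. \tag{5.3}$$

## VI. THE MAIN THEOREMS

### a) A single system

**(6.1) Theorem.** There is a rational FPS with two outputs whose limit $g_0$ is computable from above but not from below. This number is not the long-run value of any FPS with computable transition probabilities, rewards and initial distribution.

The idea is to make a faulty state pay an infinite series of small tolls. A lower bound on $g_0$ will then bound the tail of that series.

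*Proof. The tolls.* Let $e_1,e_2,\dots$ enumerate the halting set computably and without repetition. We build a nondecreasing computable sequence of integers $\tau_i\ge2$, and write $d_i=\tau_i2^{-\tau_i}$.

At stage $t$, choose τ larger than all earlier terms, with $\tau2^{-\tau}\le2^{-e_t-12}$. Append copies of τ until their contribution to $\sum d_i$ first reaches $2^{-e_t-12}$. Then $\sum d_i\le2^{-10}$. Moreover, if $\sum_{i>I}d_i<2^{-e-12}$, then $e$ is in the halting set only if it is among $e_1,\dots,e_I$.

*The machine.* Take a machine that runs through epochs $i=1,2,\dots$. The labels used in epoch $i$ have *color* $i\bmod2$, and certain labels are called *ticks*. Let $\ell_i$ be the length of the code of the first $i$ epochs, with $\ell_0=0$. We require this code to contain exactly $\tau_i$ ticks, and we require
$$\ell_i\ge4^{b_i},\qquad b_i=2^{\ell_{i-1}^2}.$$

To achieve this, the machine counts the steps of each epoch in spare counters, which gives it an upper bound on $\ell_{i-1}$. In epoch $i$ it computes $\tau_i$, executes the missing ticks, and then idles long enough.

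*The plant.* There are three verifiers, with a common $C$. For each color there is a test verifier, whose certificates are the codes ending in that color. For the *toll verifier*, every code is a certificate, ticks have weight 1/2, and other letters have weight 1.

A faulty state consists of a color, a state of that color's test verifier, and a state of the toll verifier. A further input, *switch*, kills it unless the toll verifier accepts, and otherwise changes its color. *Work*, *test* and *switch* restart both verifiers. The fresh state has the color of $w_{m_0}$, with both verifiers at their start. Every faulty state is repairable. By (4.3), $g_0$ is computable from above.

*A lower bound.* Use the diagnostic strategy. When $w_m$ and $w_{m-1}$ have different colors, $w_{m-1}$ is the code of the first $i$ epochs for some $i$. Begin level $m$ with a switch, prepared by applying (5.1c) to $w_{m-1}$ with $s=\tau_i$. Since $\tau_i\le|w_{m-1}|$, this takes at most $8^m$ steps. Its risk is at most $(\tau_i+2)2^{-\tau_i}\le2d_i$. These risks total less than .01, so (5.3) gives $g_0\ge.95$.

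*The tolls cannot be avoided.* We claim that there is $R_0$ such that

$$J_R-2g_0\ \ge\ \frac1{32}\sum_{i\ge R+2}d_i\qquad\text{for all }R\ge R_0. \tag{6.2}$$

Fix $I\ge R+2$. Let $R'$ be a large multiple of $R$, and take an optimal strategy for $J_{R'}$. Condition on the coins and on a faulty state produced by the failure at $k$. Suppose that $k$ is a 3-regular work step with $k+b_I4^{b_I}<R'$.

After operation 1, each work, test or switch on the branch has a definite *risk*, its probability of killing a faulty state. Because the verifiers restart, the survival probabilities multiply.

For $R+2\le i\le I$, consider the steps after operation $b_{i-2}$, up to and including operation $b_i$. There are two cases.

1. They include a switch. Its word is shorter than $4^{b_i}\le\ell_i$, and certificates of that length have at most $\tau_i$ ticks. By (5.1a), its risk is at least $(\ln2)d_i/5\ge d_i/8$.

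2. They include no switch. Then the color is constant, and differs from $h\bmod2$ for one $h\in\{i-1,i\}$. Operations $b_{h-1}+1,\dots,b_h$ follow words shorter than $\ell_h$. Certificates of the current color and of length at most $\ell_h$ have length at most $\ell_{h-1}$. Each of these operations therefore has risk at least $\min(p,C^{-18\ell_{h-1}}/5)$. By the choice of $b_h$, their risks total at least 1 once $R_0$ is large.

In both cases the risks total at least $d_i/8$. Each step is counted for at most two values of $i$, and all counted steps come after step $k+R$, since $b_R\ge R$. Hence the risks after step $k+R$ total at least
$$T=\frac1{16}\sum_{i=R+2}^Id_i.$$

Cut the horizon into blocks of length $R$, and let $\bar k\le k+R$ be the end of the block containing $k$. Under our conditioning, the probability of being faulty at $R'$ is at most $e^{-T}$ times that of being faulty at $\bar k$. The probability of dying between those times is therefore at least $T$ times that of being faulty at $R'$.

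Replacing $s(R')$ by $s(\bar k)$ in the expression for $J_{R'}$ gives at most $J_R$, because each block is then a copy of the $R$-step problem. Thus

$$J_R-J_{R'}\ge\frac{T}{R'}\sum_{k<R'-b_I4^{b_I}}{\Pr}^k\{k\text{ is a 3-regular work step, }s(R')\text{ is faulty}\}.$$

Now $J_{R'}\ge2g_0\ge1.9$, and a failure produces a good state with probability at most .01. So the average probability that $k$ is a work step and $s(R')$ is faulty is at least .89. By (4.4), requiring regularity costs at most .25. For large $R'$, therefore, $J_R-2g_0\ge J_R-J_{R'}\ge T/2$. Letting $I\to\infty$ proves (6.2).

*Conclusion.* Suppose $g_0$ were the supremum of a computable sequence of rationals $r_j$. Given $e$, search for $R\ge R_0$ and $j$ with $J_R-2r_j<2^{-e-17}$. The search ends, by (4.3). By (6.2), $\sum_{i\ge R+2}d_i<2^{-e-12}$. Inspecting $e_1,\dots,e_{R+1}$ then decides whether $e$ is in the halting set, which is impossible.

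The last assertion of the theorem follows from [4], as explained in Section II d. ∎

### b) The exact difficulty of approximation

**(6.3) Theorem.** A set reduces to $g_0$ if and only if it is ω-c.e. The reduction can always use systems with two outputs and the thresholds $a=.51$, $b=.95$.

*Proof of necessity.* Given $x$, construct its FPS. Put $\eta=(b-a)/4$, and compute δ and $B$ from (3.4). For $j=1,2,\dots$, estimate $g(\delta/(4j))$ to within $\eta/2$, using (3.2).

Start with the guess "no". Guess "yes" when the estimate exceeds $b-\eta$, and "no" when it is below $a+\eta$. Otherwise keep the previous guess. The guesses are eventually correct. Between two consecutive changes $g$ moves by more than η, so there are at most $B+1$ changes.

*Proof of sufficiency.* We may assume that the first guess about $x$ is "no". Let $B\ge1$ bound the number of changes. For $1\le i\le B$, construct a machine $M_i$ that halts exactly when there are at least $2i-1$ changes, and a machine $M_i'$ that halts exactly when there are at least $2i$. Then

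$$x\in X\iff\text{for some }i,\ M_i\text{ halts and }M_i'\text{ does not.} \tag{6.4}$$

For each $i$, take a test verifier for $M_i'$ in which every code is a certificate. Take also a *repair verifier* for $M_i$, with all weights zero, whose only possible certificate is the complete halting run. Use disjoint alphabets and a common $C$.

A faulty state other than the fresh one consists of an index $i$, a state of its test verifier, and the states of seven independent copies of its repair verifier. The rules are as follows.

- The first verifier symbol entered in the fresh state fixes the index, and is read by its verifier.
- A later symbol belonging to another index kills the state.
- Each verifier reads only its own symbols, and the repair verifiers never restart.
- A state is repairable when all seven repair verifiers accept.
- The fresh state is not repairable, and *test* kills it. It stays fresh if it survives *work*.

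Suppose $x\in X$, and take $i$ as in (6.4). By (5.1c), some word is accepted by all seven repair verifiers with probability at least .99. Follow the diagnostic strategy for $M_i'$, but use the last steps before the horizon to enter this word. Then (5.3) gives $g_0\ge.95$.

Suppose $x\notin X$. By (5.1a), there is $0<\rho\le p$ such that the test verifier of every halting $M_i'$ rejects every word with probability at least ρ.

Consider any strategy admitted in $J_R^+$. Condition on the coins, and on a fresh state produced at an $n$-regular work step $k<R-n4^n$. Follow the open-loop input string up to its first repair. If it fixes no index, the state cannot become good. If it fixes the index $i$, then (6.4) leaves two cases.

1. $M_i$ does not halt. By (5.1b), the repair succeeds with probability at most $2^{-7}$.
2. $M_i'$ halts. At least $n$ operations occur between $k$ and $R$, so the state survives with probability at most $(1-\rho)^n$.

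A step contributes more than 1 to $J_R^+$ only when it is a work step and the state later becomes good. A failure produces a state that is not fresh with probability at most .01. By (4.4),

$$\limsup_RJ_R^+\le1+.01+2^{-7}+(1-\rho)^n+2^{1-n}.$$

Letting $n\to\infty$ and applying (4.2) gives $g_0\le.51$. ∎

**(6.5) Corollary.** No algorithm converts every rational FPS into a rational FPS and rational initial distribution whose long-run value is within .2 of the original system's $g_0$, however many states it may use.

*Proof.* Apply (6.3) to the complement of the halting set. Membership would be equivalent to the converted system having long-run value above .73. By [4], that property is computably enumerable, a contradiction. ∎

## VII. CONCLUSIONS

For each rational ε > 0, model failure makes the optimal performance of a rational FPS computable. Removing the failure can produce a number that no finite system with computable data has as its long-run value. Thus there is no general limit control principle whose limit problem is such a system. The oscillation bound shows how much harder the limit is: it captures exactly the ω-c.e. sets.

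The constructions use informative outputs, and they leave the case of a single output open. It also remains to describe exactly which real numbers occur as $g_0$ for rational systems.

## REFERENCES

[1] Abbad, M. and Filar, J. A., "Perturbation and Stability Theory for Markov Control Problems," *IEEE Trans. Aut. Contr.* 37, 1992.

[2] Bielecki, T. R. and Filar, J. A., "Singularly Perturbed Markov Control Problem: Limiting Average Cost," *Ann. Oper. Res.* 28, 1991.

[3] Chatterjee, K., Lurie, D., Saona, R. and Ziliotto, B., "Approximating the Uniform Value in Hidden Stochastic Games with Doeblin Condition," arXiv:2602.06480, 2026.

[4] Chatterjee, K., Saona, R. and Ziliotto, B., "Finite-Memory Strategies in POMDPs with Long-Run Average Objectives," *Math. Oper. Res.* 47, 2022.

[5] Condon, A. and Lipton, R. J., "On the Complexity of Space Bounded Interactive Proofs," *Proc. FOCS*, 1989.

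[6] Ershov, Yu. L., "On a Hierarchy of Sets, II," *Algebra and Logic* 7, 1968.

[7] Freivalds, R., "Probabilistic Two-Way Machines," *Proc. MFCS*, 1981.

[8] Gimbert, H. and Oualhadj, Y., "Probabilistic Automata on Finite Words: Decidable and Undecidable Problems," *Proc. ICALP*, 2010.

[9] Madani, O., Hanks, S. and Condon, A., "On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems," *Artificial Intelligence* 147, 2003.

[10] Minsky, M., *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[11] Novikov, I., "Strategies in POMDPs with Stage Duration," arXiv:2603.16055, 2026.

[12] Platzman, L. K., "New Concepts in Nonlinear Infinite-Horizon Stochastic Estimation and Control: The Finite Element Case," Report LIDS-P-868, M.I.T., 1978.

[13] Rosenberg, D., Solan, E. and Vieille, N., "Blackwell Optimality in Markov Decision Processes with Partial Observation," *Ann. Statist.* 30, 2002.

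[14] Smallwood, R. D. and Sondik, E. J., "The Optimal Control of Partially Observable Markov Processes over a Finite Horizon," *Opns. Res.* 21, 1973.

[15] Specker, E., "Nicht konstruktiv beweisbare Sätze der Analysis," *J. Symbolic Logic* 14, 1949.

[16] Turakainen, P., "Generalized Automata and Stochastic Languages," *Proc. Amer. Math. Soc.* 21, 1969.
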